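\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\thh}{\hat{\theta}}
\newcommand{\tht}{\tilde{\theta}}
\newcommand{\vt}{\tilde{\vartheta}}

\title{Recurrent Excursions in Adaptive Safety:\\ Sharp Long-Run Bounds for Tightened Safe Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how far, and how often, an adaptive safety controller can fall below its tightened safe set $\{h\ge m\}$ in the long run. Lopez and Slotine asked whether this set is asymptotically stable for unmatched control barrier functions, and stated that it is for robust adaptive ones. We show that in both cases it need not be attractive. For a linear class $\mathcal K_\infty$ function, and for global solutions that start inside the set and keep the estimate and gain in their prescribed ranges, we find the exact replacement. The barrier stays above an explicit floor $\ell$, and the long-run fraction of time it spends below a level $\xi\in(\ell,m)$ is at most $(\xi-\ell)/(m-\ell)$. Periodic orbits show that both bounds are sharp. With online gain adjustment the floor is negative, so safety can fail in every period although the gain is bounded. For robust adaptive barrier functions the obstruction applies to all controllers. If the adaptation gain is $\gamma$ and the barrier is $L$-Lipschitz in the parameters, no controller can guarantee a floor above $\max\{0,m-\gamma L^2/2\}$, even when it knows the model. A safe adaptive controller comes arbitrarily close to this value on bounded solutions.
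\end{abstract}

\section{Introduction}

When the model is known, a control barrier function makes its safe set asymptotically stable as well as invariant, under mild conditions \cite{xu}. Adaptive safety, introduced in \cite{taylor}, extends invariance to systems with unknown parameters. The robust adaptive control barrier function (RaCBF) of \cite{racbf} does so by aiming at a tightened set $\{h\ge m\}$ and letting the margin $m$ absorb the estimation error. The unmatched control barrier function (uCBF) of Lopez and Slotine \cite{ucbf} keeps this margin and obtains a certainty equivalence design by adjusting the adaptation gain online, as in \cite{universal}. Other designs shrink the margin under excitation conditions \cite{black,gutierrez}, or certify an inflated set for a general estimator \cite{cohen}.

An invariance theorem does not say whether the margin is used only during a transient or is needed forever. Proposition~1 of \cite{ucbf} states that the tightened set is asymptotically stable for an RaCBF, and the remark after Corollary~2 there leaves the same property for a uCBF as an open problem. The closest negative results that we know concern bursting in adaptive estimation \cite{anderson,tsakalis}. In particular, \cite{tsakalis} obtains a lower bound on worst-case performance from bursts caused by perturbations and insufficient excitation. Our examples share the pattern of a drift followed by a burst, but they have no perturbation and their regressors are persistently exciting.

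This work answers the question in the negative and computes what can be guaranteed instead. The table gives the sharp worst-case value of $\liminf_{t\to\infty}h$. Here $\gamma$ is the adaptation gain, $[1,\zeta]$ is the range of the gain scaling, $\eta>0$ is the offset in the gain law, and $L$ bounds $|\nabla_\theta h|$.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Adaptation law of \cite{racbf,ucbf} & After redesign\\
\midrule
RaCBF & $0$ \ (Theorems \ref{thm:floor}, \ref{thm:orbit}) & $\max\{0,m-\gamma L^2/2\}$ \ (Theorems \ref{thm:all}, \ref{thm:best})\\
uCBF & $-\eta(1-1/\zeta)$ \ (Theorems \ref{thm:floor}, \ref{thm:orbit}) & $m$ \ (Proposition \ref{prop:sat})\\
\bottomrule
\end{tabular}
\end{center}
The upper right entry is a supremum over all controllers and estimators. For the three entries below $m$, one linear inequality also describes how time can be divided among the levels below $m$. The negative entry contradicts the invariance claimed in Theorems~2 and~3 of \cite{ucbf}, and we find the exact extra margin that restores it.

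We take the class $\mathcal K_\infty$ function to be linear. The guarantees concern global solutions that start inside the tightened set and whose estimate and gain stay in range, as the proofs in \cite{ucbf} also require. Those in the right column assume in addition that the solution is bounded. We do not prove that the gain stays in range in general. The periodic orbits we construct meet all of these conditions.

\paragraph{Notation:} We write $|\cdot|$ for the Euclidean norm or Lebesgue measure, $s_+=\max\{s,0\}$, and $\log^+s=(\log s)_+$. The lower density of $E\subseteq[0,\infty)$ is $\liminf_{T\to\infty}|E\cap[0,T]|/T$. Along a solution, $h$ stands for $h_{\thh(t)}(x(t))$. Numbered statements of \cite{ucbf} refer to its arXiv version.

\section{Problem Formulation}

The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x)-\Delta(x)^\top\theta+g(x)u,\qquad x\in\R^n,\quad u\in\mathbb U,\quad \theta\in\Theta\subset\R^p,
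\end{equation}
where $f,\Delta,g$ are known and locally Lipschitz, and the state is measured exactly. A family of barrier functions $h_\theta(x)$, twice continuously differentiable in $(x,\theta)$, is given. The estimate is $\thh$ and its error is $\tht=\thh-\theta$.

\begin{assumption}
The set $\Theta$ is compact and convex, and its diameter is at most $|\vt|$ for a known nonzero error bound $\vt$. The class $\mathcal K_\infty$ function in the barrier condition is $\alpha(s)=\lambda s$ with $\lambda>0$.
\end{assumption}

For an adaptation gain $\gamma>0$, put
\[
m=\frac{|\vt|^2}{2\gamma},\qquad V=\frac{|\tht|^2}{2\gamma},\qquad \varphi=\Delta(x)\nabla_xh_{\thh}(x).
\]
Then $0\le V\le m$ whenever $\thh\in\Theta$. The safe set is $\{h\ge0\}$ and the tightened set is $\{h\ge m\}$. We seek the best bounds on the depth and frequency of excursions from the tightened set.

All examples have $p=1$ and $\Theta=[0,\vt]$. In Theorems~\ref{thm:orbit} and~\ref{thm:all}, one state is a phase $\tau$ with $\dot\tau=1$. All data are periodic in $\tau$, and we regard it as an angle.

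\section{Background: Two Adaptive Safety Loops}

In the following definitions the feedback $u(x,\thh)\in\mathbb U$ is locally Lipschitz and satisfies the stated inequality for all $x$ and all $\thh\in\Theta$. A family $h_\theta$ that admits such a feedback is called an RaCBF or a uCBF, respectively.

\begin{definition}[RaCBF Loop \cite{racbf}]
With $\Lambda=\thh-\gamma\nabla_\theta h$, the feedback and estimate satisfy
\begin{gather}
\nabla_xh^\top[f-\Delta^\top\Lambda+gu]\ge\lambda(m-h),\label{eq:rcond}\\
\dot{\thh}=\gamma\varphi.\label{eq:rlaw}
\end{gather}
\end{definition}

\begin{definition}[uCBF Loop \cite{ucbf}]
With $\eta>0$ and $\beta\ge0$, the feedback, estimate and gain scaling satisfy
\begin{gather}
\nabla_xh^\top[f-\Delta^\top\thh+gu]\ge\lambda(m-h),\label{eq:ucond}\\
\dot{\thh}=\gamma v\varphi-\beta\Delta\Delta^\top\tht,\qquad
\dot v=-\frac{v}{h+\eta}\,\nabla_\theta h^\top\dot{\thh}.\label{eq:ulaw}
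\end{gather}
\end{definition}

The case $\beta=0$ is the direct law, and $\beta>0$ is the composite law, in which $\Delta^\top\tht$ is the measured prediction error. In \cite{ucbf}, $v$ is a function of an auxiliary state $\rho$ with positive derivative. We use $v$ itself as the coordinate and write $[1,\zeta]$, with $\zeta>1$, for its range. For an RaCBF loop we set $v\equiv\zeta=1$ and $\beta=0$, with $\eta>0$ arbitrary.

\begin{definition}[Regular Solution]
A solution is \emph{regular} if it is defined for all $t\ge0$, starts with $h(0)>m$, and has $\thh(t)\in\Theta$ and $v(t)\in[1,\zeta]$ for all $t$.
\end{definition}

The condition $h(0)>m$ is the strict form of the admissibility condition on $\gamma$ in \cite{ucbf}. Let $\sigma\ge0$ be the left side minus the right side of \eqref{eq:rcond} or \eqref{eq:ucond}. For any estimator, the chain rule gives
\begin{align}
\dot h&=\lambda(m-h)+\sigma+\varphi^\top\tht+\nabla_\theta h^\top(\dot{\thh}-\gamma\varphi)&&\text{under \eqref{eq:rcond}},\label{eq:rdot}\\
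\dot h&=\lambda(m-h)+\sigma+\varphi^\top\tht+\nabla_\theta h^\top\dot{\thh}&&\text{under \eqref{eq:ucond}}.\label{eq:udot}
\end{align}

\section{Main Results}

\subsection{Overview}

We first bound the excursions of both loops and construct orbits showing that the bound is sharp. We then prove a lower bound for RaCBFs that holds for every controller, and match it with an adaptive one. Excursions are measured as follows.

\begin{definition}[Profile]
A \emph{profile} is a nonempty finite list of levels $\xi_i<m$ and time fractions $q_i>0$. A signal $h$ \emph{exhibits} the profile if there are disjoint measurable sets $E_i$, of lower density at least $q_i$, such that $h\le\xi_i$ on $E_i$. If all levels exceed $\ell$, the \emph{load over $\ell$} of the profile is
\[
\sum_i q_i\,\frac{m-\ell}{\xi_i-\ell}.
\]
\end{definition}

\begin{definition}[Floor]
A signal $h$ has \emph{floor} $\ell<m$ if $\liminf_{t\to\infty}h\ge\ell$ and every profile it exhibits with levels above $\ell$ has load at most one over $\ell$.
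\end{definition}

For a single level, the load condition reads $q\le(\xi-\ell)/(m-\ell)$. Suppose that every profile of load less than one over $\ell$ is exhibited by some member of a class of systems. Then neither the level $\ell$ nor the load condition can be improved for that class.

\subsection{Guaranteed Floor}

\begin{lemma}\label{lem:reserve}
Let $\ell<m$. On $[t_0,\infty)$, let $h$ and $v\in[1,\zeta]$ be continuous, and let $w$ be continuously differentiable with $w(t_0)>0$. Suppose that, whenever $w>0$,
\begin{enumerate}
\item[(a)] $h\le m$ implies $w\le v(h-\ell)$ and $\dot w\ge\lambda v(m-h)$;
\item[(b)] $h>m$ implies $\dot w\ge-\lambda w$.
\end{enumerate}
Then $h>\ell$ on $[t_0,\infty)$ and, for all $T\ge t_0$,
\begin{equation}\label{eq:recip}
\int_{t_0}^T\frac{m-\ell}{h-\ell}\,\mathbf 1_{\{h\le m\}}\,dt\le T-t_0+\frac1\lambda\log^+\frac{\zeta(m-\ell)}{w(t_0)}.
\end{equation}
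In particular, $h$ has floor $\ell$.
\end{lemma}

\begin{proof}
In both cases $\dot w\ge-\lambda w$, so $w$ stays positive, and (a) gives $h>\ell$. When $h\le m$, (a) also gives $\dot w/w\ge\lambda(m-h)/(h-\ell)$. Together with (b), this yields
\[
\frac1\lambda\frac{d}{dt}\log w\ge\frac{m-\ell}{h-\ell}\,\mathbf 1_{\{h\le m\}}-1.
\]
If $h>m$ on $[t_0,T]$, then \eqref{eq:recip} is trivial. Otherwise integrate up to the last time $T'\le T$ at which $h\le m$, and use $w(T')\le\zeta(m-\ell)$. Finally, if $h$ exhibits a profile, the integrand in \eqref{eq:recip} is at least $(m-\ell)/(\xi_i-\ell)$ on $E_i$. Dividing by $T$ and letting $T\to\infty$ bounds the load by one.
\end{proof}

\begin{theorem}\label{thm:floor}
Let
\[
\ell_0=-\eta\,(1-1/\zeta),
\]
so that $\ell_0=0$ for an RaCBF loop. Along every regular solution of either loop, $h>\ell_0$ at all times and $h$ has floor $\ell_0$. Moreover, for $\ell_0<\xi<m$,
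\begin{equation}\label{eq:fraction}
\limsup_{T\to\infty}\frac{|\{t\le T:h(t)\le\xi\}|}{T}\le\frac{\xi-\ell_0}{m-\ell_0}.
\end{equation}
\end{theorem}

\begin{proof}
Consider
\begin{equation}\label{eq:w}
w=v(h+\eta)-\eta-V,
\end{equation}
which differs by a constant from the function used in \cite{ucbf}. For an RaCBF loop use \eqref{eq:rlaw} and \eqref{eq:rdot}, and for a uCBF loop use \eqref{eq:ulaw} and \eqref{eq:udot}. In both cases
\begin{equation}\label{eq:wdot}
\dot w=v\,[\lambda(m-h)+\sigma]+\tfrac{\beta}{\gamma}|\Delta^\top\tht|^2\ge\lambda v(m-h).
\end{equation}
Regularity gives
\[
w-v(h-m)=(v-1)(m+\eta)+m-V\ge0,\qquad v(h-\ell_0)-w=\eta(1-v/\zeta)+V\ge0.
\]
The first inequality gives $w(0)>0$ and, with \eqref{eq:wdot}, hypothesis (b) of Lemma~\ref{lem:reserve}. The second, with \eqref{eq:wdot}, gives (a). The lemma applies, and \eqref{eq:fraction} follows from \eqref{eq:recip}.
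\end{proof}

\subsection{Recurrent Excursions}

Theorem~\ref{thm:floor} is already sharp for the double integrator
\begin{equation}\label{eq:di}
\dot\tau=1,\qquad \dot x_1=x_2-d_1(\tau)\theta,\qquad \dot x_2=u-d_2(\tau)\theta,\qquad u\in\R,
\end{equation}
with the barrier
\begin{equation}\label{eq:slide}
h_\theta=G\,\bigl(x_2-d_1(\tau)\theta+kx_1\bigr),\qquad G,k>0.
\end{equation}
Up to the factor $G$, this is the linear sliding variable of \cite[Section 5]{ucbf} for the constraint $x_1\ge0$.

\begin{theorem}\label{thm:orbit}
Fix either loop, with any values of its constants, and any profile of load less than one over $\ell_0$. There are smooth periodic $d_1,d_2$, constants $G,k$, and a smooth feedback such that the loop for \eqref{eq:di}--\eqref{eq:slide}, with $\theta=0$, has a regular periodic solution exhibiting the profile. The construction also has these properties.
\begin{enumerate}
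\item[(i)] If $\beta=0$, then $G=1$ and the feedback meets the barrier condition with equality.
\item[(ii)] For the RaCBF loop, $h_\theta$ does not depend on $\theta$.
\item[(iii)] If some level of the profile is negative, then $x_1$ becomes negative in every period.
\end{enumerate}
\end{theorem}

\begin{proof}
We prescribe the orbit and then solve for the regressors. Suppose first that $\beta=0$, and take $G=1$. Define $P$ by
\[
\zeta(m-\ell_0)P(s)=m-m(1-s)^2+(\zeta-1)(m+\eta)s.
\]
Since $\zeta(m-\ell_0)=\zeta(m+\eta)-\eta$, the function $P$ increases from $0$ to $1$ on $[0,1]$. Let $\chi,z,\epsilon,E_i$ be given by Lemma~\ref{lem:pwm} in the Appendix with $\ell=\ell_0$. Define the smooth periodic functions
\[
a=\vt(1-\chi),\qquad \nu=1+(\zeta-1)\chi,\qquad W=\zeta(m-\ell_0)z,\qquad H=\frac{W+\eta+a^2/(2\gamma)}{\nu}-\eta.
\]
They will be the values of $\thh,v,w,h$. We have $a\in\Theta$, $\nu\in[1,\zeta]$ and $H+\eta>0$. Since $\chi(0)=0$, we also have $\nu(0)=1$ and $H(0)=m+W(0)>m$. The equation for $z$ gives
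\begin{equation}\label{eq:W}
\dot W=\lambda\bigl[\nu(m+\eta)-\eta-a^2/(2\gamma)-W\bigr]=\lambda\nu(m-H).
\end{equation}
On $E_i$ we have $\chi=1$, so $H=\ell_0+(m-\ell_0)z\le\xi_i-2\epsilon$.

Now set
\begin{equation}\label{eq:d}
d_1=-\frac{(\zeta-1)(H+\eta)}{\vt\,\nu},\qquad d_2=\frac{\dot a}{\gamma\nu}-kd_1.
\end{equation}
Because $\partial h/\partial x_2=1$, a smooth feedback makes $\sigma=0$ in \eqref{eq:ucond} everywhere. Here $\varphi=kd_1+d_2$ and $\nabla_\theta h=-d_1$. With $\tau=t$ and $\theta=0$, equations \eqref{eq:ulaw} and \eqref{eq:udot} therefore form a closed system for $(\thh,v,h)$.

By \eqref{eq:d} and $\dot\nu=-(\zeta-1)\dot a/\vt$, the triple $(a,\nu,H)$ satisfies both equations in \eqref{eq:ulaw}. Given those two equations, \eqref{eq:udot} is equivalent to the equality in \eqref{eq:wdot}, which holds by \eqref{eq:W}. The remaining equation is
\[
\dot x_1=-kx_1+H+d_1a.
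\]
It has a periodic solution, and $x_2=\dot x_1$ is then periodic too. This proves the main assertion for $\beta=0$, and (i). If $\zeta=1$, then $d_1=0$ and $\nu\equiv1$, so the two loops coincide. This covers the RaCBF loop and proves (ii).

The functions $H,d_1,a$ do not depend on $k$, and the periodic solution satisfies $kx_1\to H+d_1a$ uniformly as $k\to\infty$. On $E_i$ we have $a=0$, so the limit is below $\xi_i$. Taking $k$ large proves (iii).

For $\beta>0$, replace $W$ by $W+\epsilon$ and redefine $H$ accordingly. This raises $H$ by at most $\epsilon$ and changes \eqref{eq:W} to $\dot W=\lambda\nu(m-H)+\lambda\epsilon$. Put $d_j=D_j/G$, where $D_1$ is given by the first formula in \eqref{eq:d}. Fix $k$ by applying the previous paragraph to $Gx_1$. The estimator equation becomes
\[
\dot a=\gamma\nu(kD_1+D_2)-\beta G^{-2}a\,(D_1^2+D_2^2).
\]
At $G^{-2}=0$ it is linear in $D_2$ with coefficient $\gamma\nu>0$. By the implicit function theorem, for large $G$ it has a smooth periodic solution $D_2$ that stays bounded as $G\to\infty$. Use the feedback with
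\[
\sigma(\tau)=\frac1\nu\Bigl[\lambda\epsilon-\frac{\beta a^2(D_1^2+D_2^2)}{\gamma G^2}\Bigr],
\]
which is nonnegative for large $G$. Then \eqref{eq:ulaw} and the equality in \eqref{eq:wdot} hold again, and the rest of the argument is unchanged.
\end{proof}

The mechanism is that the direct term $\gamma v\varphi$ does not vanish at the true parameter. Inside the tightened set it can drive the estimate away from the truth, and the return of the estimate then pulls $h$ down. On the orbit above, the estimate is exactly correct on every set $E_i$.

\begin{remark}
The orbit starts inside the tightened set and leaves it in every period, so that set is neither stable nor attractive. This answers the question of \cite{ucbf} and contradicts Proposition~1 there. The Lyapunov function in that proposition decreases while $h<m$, but it can increase while $h>m$.

Since $\ell_0<0$ for a uCBF loop, the orbit also contradicts the invariance assertions in Theorems~2, 3 and~5 of \cite{ucbf}. Their proofs compare $w+\eta$ with the threshold $v\eta$ as though it were constant. When $v$ grows, the threshold can overtake $w+\eta$.
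\end{remark}

\begin{corollary}\label{cor:margin}
Over all uCBF loops with given constants and all their regular solutions, the supremum of the long-run fraction of time with $h<0$ is
\begin{equation}\label{eq:unsafe}
\frac{(\zeta-1)\eta}{\zeta m+(\zeta-1)\eta}.
\end{equation}
If $m$ is replaced by $m'\ge m$ in \eqref{eq:ucond} and in the initial condition, then $h\ge0$ along all regular solutions of all such loops if and only if $m'\ge m+(\zeta-1)\eta$.
\end{corollary}

\begin{proof}
Use \eqref{eq:fraction} with $\xi=0$, and Theorem~\ref{thm:orbit} with a single level increasing to $0$. For the second claim, replace $h$ by $h-(m'-m)$ and $\eta$ by $\eta+(m'-m)$. This leaves \eqref{eq:ulaw} unchanged and restores the margin $m$. By Theorems~\ref{thm:floor} and~\ref{thm:orbit}, the sharp lower bound on the original $h$ is $(\eta+m'-m)/\zeta-\eta$.
\end{proof}

For fixed $\eta$ and $\zeta$, the worst-case fraction \eqref{eq:unsafe} increases to one as $\gamma\to\infty$.

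\subsection{A Lower Bound for All Controllers}

Theorem~\ref{thm:orbit} concerns particular adaptation laws. For an RaCBF that depends on the parameters, no other law can guarantee attractivity either. For $L>0$, define
\[
\ell_L=\Bigl(m-\frac{\gamma L^2}{2}\Bigr)_+=\frac{(|\vt|^2-\gamma^2L^2)_+}{2\gamma}.
\]

\begin{theorem}\label{thm:all}
Fix $\gamma,\lambda,\vt,L>0$ and any profile of load less than one over $\ell_L$. There are a smooth system \eqref{eq:plant} with three states, $\Theta=[0,\vt]$ and $\mathbb U=[-1,1]$, and a smooth RaCBF, with the following properties.
\begin{enumerate}
\item[(i)] The RaCBF is affine in $\theta$ and satisfies $|\nabla_\theta h|\le L$ everywhere. The law \eqref{eq:rlaw} leaves $\Theta$ invariant.
\item[(ii)] There is $\theta_0>0$ such that $h_{\thh(t)}(x(t))$ exhibits the profile for every true parameter $\theta\in[0,\theta_0]$, every initial state, every measurable input $u(t)\in\mathbb U$ and every signal $\thh(t)\in\Theta$.
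\end{enumerate}
\end{theorem}

\begin{proof}
Choose $0<\bar c<\min\{\vt,\gamma L\}$ so close to this minimum that $\ell=m-\bar c^2/(2\gamma)$ lies below all levels and the load over $\ell$ is less than one. Apply Lemma~\ref{lem:pwm} with this $\ell$ and $P(s)=1-(1-s)^2$. Set
\[
c(\tau)=\bar c\,(1-\chi(\tau))\in\Theta,\qquad \kappa=L-\bar c/\gamma>0,
\]
and write $c'=dc/d\tau$. With constants $M,C>0$ to be chosen, consider
\begin{gather*}
\dot\tau=1,\qquad \dot r=M\theta-r,\qquad \dot y=u-1+\lambda(m-y+\epsilon)+\frac{cc'}{\gamma}+Cr^2,\\
h_\theta=y+(\theta-c)\Bigl(\frac c\gamma+\kappa\tanh r\Bigr).
\end{gather*}
Clearly $|\nabla_\theta h|\le L$. Write $b=\thh-c$ and $s=\tanh r$. Then $\varphi=-M\kappa(1-s^2)b$, so \eqref{eq:rlaw} moves $\thh$ toward $c$ and leaves $\Theta$ invariant.

We check \eqref{eq:rcond} for the feedback $u=1$. Here $\Lambda=b-\gamma\kappa s$, and
\[
\partial_\tau h=\frac{bc'}{\gamma}-c'\Bigl(\frac c\gamma+\kappa s\Bigr),\qquad \partial_rh=\kappa b(1-s^2),\qquad\partial_yh=1.
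\]
The left side minus the right side of \eqref{eq:rcond} is therefore
\[
\sigma=\lambda\epsilon+Cr^2+\frac{b(c'+\lambda c)}{\gamma}+\kappa s(\lambda b-c')+\kappa b(1-s^2)(Mb-M\gamma\kappa s-r).
\]
Let $A=\max|c'+\lambda c|/\gamma$. Since $|b|\le\vt$ and $s^2\le|s|\le|r|$, there is a constant $B$, depending on $M$ but not on $C$, such that
\[
\sigma\ge\lambda\epsilon+(\kappa Mb^2-A|b|)+(Cr^2-B|r|)\ge\lambda\epsilon-\frac{A^2}{4\kappa M}-\frac{B^2}{4C}.
\]
Choosing first $M$ and then $C$ large gives $\sigma\ge0$ everywhere. This proves (i).

For (ii), let $w=y-\ell-c^2/(2\gamma)$. Since $c^2/(2\gamma)=(m-\ell)(1-P(\chi))$ and $u\le1$, every trajectory satisfies
\[
\dot w\le\lambda\bigl[(m-\ell)P(\chi)-w+\epsilon\bigr]+Cr^2.
\]
Also $r(t)\to M\theta$. Subtracting $(m-\ell)$ times the equation for $z$ gives
\[
\limsup_{t\to\infty}\bigl[w(t)-(m-\ell)z(\tau(t))\bigr]\le\epsilon+CM^2\theta^2/\lambda.
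\]
When $\tau(t)\in E_i$ we have $c=0$. Hence, uniformly in $\thh\in\Theta$,
\[
h_{\thh}(x(t))=\ell+w+\kappa\thh\tanh r\le\xi_i-\epsilon+CM^2\theta^2/\lambda+\kappa\vt M\theta+o(1).
\]
For small $\theta$ and large $t$ this is below $\xi_i$. Shifting $E_i$ by the initial phase and discarding a bounded set of times does not change its density.
\end{proof}

The input and estimate in (ii) may depend on the true parameter, so the obstruction does not come from a lack of information. Condition \eqref{eq:rcond} certifies $h_{\thh}$ for the model $\thh-\gamma\nabla_\theta h$. The member of the family that is certified for the true model can thus lie at distance $\gamma L$ from it and move with the state. That motion can cost $(\gamma L)^2/(2\gamma)$ of margin each time.

\subsection{A Matching Adaptive Controller}

If $\gamma L\ge|\vt|$, then $\ell_L=0$, and Theorems~\ref{thm:floor} and~\ref{thm:all} show that the original RaCBF loop has the best possible floor. Otherwise it can be improved by adding a leakage term directed toward a model that fits the data.

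The model $\bar\theta$ is obtained by finite-time identification, an idea taken from \cite{karafyllis}. Start with any $\bar\theta\in\Theta$ and $S_0=\R^p$. At each integer time $j\ge1$, let
\[
S_j=\Bigl\{\theta'\in\R^p: x(t)-x(0)=\int_0^t(f-\Delta^\top\theta'+gu)\,ds\ \text{ for all }t\le j\Bigr\}.
\]
If $\bar\theta\notin S_j$, replace it by a point of $S_j\cap\Theta$. Given $\ell<m-\gamma L^2/2$, put $R=\sqrt{2\gamma(m-\ell)}>\gamma L$ and use
\begin{equation}\label{eq:leak}
\dot{\thh}=\gamma\varphi-\mu e,\qquad e=\thh-\bar\theta,\qquad
\mu=\frac{\gamma\lambda\,(h-m)_+\,(|e|-\gamma L)_+}{R\,(R-\gamma L)^2}.
\end{equation}
The added term points toward $\bar\theta\in\Theta$, so it does not push the estimate out of the convex set $\Theta$.

\begin{theorem}\label{thm:best}
Let $h_\theta$ be an RaCBF with $|\nabla_\theta h|\le L$, and let $\ell<m-\gamma L^2/2$. Use any feedback satisfying \eqref{eq:rcond} with the estimator \eqref{eq:leak}. Along every regular solution, $h\ge0$ at all times. If the solution is also bounded, then $h$ has floor $\ell$.
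\end{theorem}

\begin{proof}
Suppose $h(t)<m$, and let $t'<t$ be the last earlier time with $h=m$. On $[t',t]$ we have $\mu=0$, so $h-V$ is nondecreasing by \eqref{eq:rdot}. Thus $h(t)\ge m-V(t')\ge0$.

Next, for $j\ge1$,
\[
S_j=\{\theta':\Delta(x(t))^\top(\theta'-\theta)=0\text{ for all }t\le j\}.
\]
These are nested affine spaces containing $\theta$. A replacement at time $j$ implies $\dim S_j<\dim S_{j-1}$, so there are at most $p$ replacements. After the last one, $\bar\theta$ is constant and lies in every $S_j$. Consequently $\varphi^\top\tht=\varphi^\top e$. Consider only these later times, and put
\[
w=h-\ell-\frac{|e|^2}{2\gamma}.
\]
By \eqref{eq:rdot} and \eqref{eq:leak},
\[
\dot w\ge\lambda(m-h)+\mu\Bigl(\frac{|e|^2}{\gamma}-\nabla_\theta h^\top e\Bigr)
\ge\lambda(m-h)+\lambda(h-m)_+\frac{|e|\,(|e|-\gamma L)_+^2}{R\,(R-\gamma L)^2}.
\]
There are three cases.
\begin{enumerate}
\item If $h\le m$, then $w\le h-\ell$ and $\dot w\ge\lambda(m-h)$.
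\item If $h>m$ and $|e|\ge R$, then $\dot w\ge0$.
\item If $h>m$ and $|e|<R$, then $w>h-m>0$ and $\dot w\ge-\lambda(h-m)\ge-\lambda w$.
\end{enumerate}
If $w$ is ever positive, Lemma~\ref{lem:reserve} applies from that time with $v=\zeta=1$. Otherwise the third case never occurs. Then $\dot w\ge\lambda(m-h)_+$ and $w\le0$, so $(m-h)_+$ is integrable. On a bounded solution $\dot h$ is bounded, and Barbalat's lemma gives $(m-h)_+\to0$. In that case $h$ exhibits no profile and again has floor $\ell$.
\end{proof}

\section{Extension: Recovering Attractivity with Unmatched Barriers}

Theorem~\ref{thm:all} has no analogue for uCBFs, because the choice $\thh\equiv\theta$ in \eqref{eq:udot} gives $\dot h\ge\lambda(m-h)$. On regular solutions, attractivity can also be recovered without knowing $\theta$, by flattening the barrier on the tightened set. We use a quadratic saturation of the kind employed in \cite{taylor}:
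\[
\Psi(h)=K\bigl[1-(1-h/m)_+^2\bigr],\qquad K=m+(\zeta-1)\eta.
\]

\begin{proposition}\label{prop:sat}
Keep a feedback satisfying \eqref{eq:ucond}, and replace $h_\theta$ by $\Psi(h_\theta)$ throughout \eqref{eq:ulaw}, including in $\varphi$. Along every regular solution,
\[
h\ge0\qquad\text{and}\qquad\int_0^\infty(m-h)_+^2\,dt\le\frac{\zeta m^2}{2\lambda}.
\]
If the solution is also bounded, then $\liminf_{t\to\infty}h\ge m$.
\end{proposition}

\begin{proof}
Let $w=v(\Psi(h)+\eta)-\eta-V$. The calculation that gave \eqref{eq:wdot} now gives
\[
\dot w\ge\lambda v\Psi'(h)(m-h)\ge\frac{2\lambda K}{m^2}(m-h)_+^2.
\]
Hence $w\ge w(0)\ge K-m=(\zeta-1)\eta$. It follows that $v(\Psi(h)+\eta)\ge\zeta\eta$, so $\Psi(h)\ge0$ and $h\ge0$. Since $w\le\zeta K+(\zeta-1)\eta$, the total increase of $w$ is at most $\zeta K$. This proves the integral bound. Barbalat's lemma gives the last claim.
\end{proof}

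\begin{remark}
Attractivity cannot be strengthened here to Lyapunov stability. Take $\dot x=u-\theta$, $h=x$ and $\sigma=0$. At $h=m$ we have $\dot h=\tht$. Any continuous estimate with $\tht(0)<0$ therefore lets the state leave the tightened set from its boundary, whereas a closed stable set is invariant.
\end{remark}

\section{Concluding Remarks}

In the worst case, the direct adaptive safety laws need their whole margin for all time, and online gain adjustment needs an additional $(\zeta-1)\eta$. The two kinds of barrier function differ in whether this can be repaired. A uCBF yields an attractive tightened set on bounded regular solutions once the barrier is saturated. An RaCBF can force every controller to give up $\min\{m,\gamma L^2/2\}$ of its margin, up to an arbitrarily small error, again and again. Our examples use regressors that become large and fast as the bounds are approached. We have not determined the sharp bounds under prescribed limits on the size and rate of the regressor.

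\section{Appendix}

Both constructions use pulse-width modulation of a first-order filter.

\begin{lemma}\label{lem:pwm}
Let a profile have load less than one over $\ell$. Let $P:[0,1]\to[0,1]$ be smooth with $P(0)=0$ and $P(1)=1$. There are $\epsilon>0$, a smooth periodic $\chi:\R\to[0,1]$ with $\chi(0)=0$, and disjoint periodic sets $E_i$ of density at least $q_i$, with the following property. The periodic solution of
\[
\dot z=\lambda\,(P(\chi)-z)
\]
is positive, and on $E_i$ we have $\chi=1$ and $\ell+(m-\ell)z\le\xi_i-2\epsilon$.
\end{lemma}

\begin{proof}
Since the load is less than one, we can choose $q_i'>q_i$, $z_i\in(0,1)$ and $\epsilon>0$ with
\[
\sum_i q_i'/z_i<1,\qquad \ell+(m-\ell)z_i\le\xi_i-4\epsilon.
\]
Choose $t_*,\delta>0$ with $(m-\ell)e^{-\lambda t_*}\le\epsilon$ and $4\lambda\delta(m-\ell)\le\epsilon$. Then choose $T$ with $T(q_i'-q_i)\ge t_*+2\delta$ for every $i$.

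Place disjoint intervals of lengths $Tq_i'/z_i$ inside $(0,T)$, and let $t_i$ be their left endpoints. On the $i$th interval take a $\{0,1\}$-valued square wave of period $\delta$ and mean $z_i$, and take the value zero elsewhere. Smooth the jumps, keeping values in $[0,1]$ and changing the signal only on a compact subset of $(0,T)$ of measure at most $\delta$. Extend $T$-periodically to obtain $\chi$. The periodic solution is
\[
z(t)=\lambda\int_0^\infty e^{-\lambda s}P(\chi(t-s))\,ds\in(0,1].
\]
On the $i$th interval, $I(t)=\int_{t_i}^t(P(\chi)-z_i)\,ds$ satisfies $|I|\le2\delta$. Variation of constants and integration by parts give
\[
z(t)-z_i=e^{-\lambda(t-t_i)}(z(t_i)-z_i)+\lambda I(t)-\lambda^2\int_{t_i}^te^{-\lambda(t-s)}I(s)\,ds\le e^{-\lambda(t-t_i)}+4\lambda\delta.
\]
Let $E_i$ consist of the times $t\ge t_i+t_*$ in that interval at which $\chi=1$, extended periodically. The required bound holds on $E_i$, and its measure per period is at least $Tq_i'-2\delta-t_*\ge Tq_i$.
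\end{proof}

\end{document}
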